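# Exact Line Search Can Make a Kernel-Based Interior Point Algorithm Exponential After a Very Large Barrier Update

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the primal-dual interior point algorithm of Fathi-Hafshejani and Peyghami when its step size is found by exact line search and its update parameter $\theta$ is exponentially close to 1. For every sufficiently large $d$, we construct a linear optimization problem with $6d+4$ variables and polynomial bit size on which one update with $1-\theta=2^{-\Theta(d)}$ costs more than $2^d$ inner iterations. The algorithm starts exactly on the central path, and from its second iteration on it follows a parametric simplex path, one edge per iteration. Hence the known bound, of order $\sqrt{\Psi_0}$ up to logarithmic factors, cannot be replaced by a polynomial in $n$ and $\log\Psi_0$. Here $\Psi_0$ is the proximity after the update. The result covers a class of kernel functions that contains their trigonometric kernel and the classical logarithmic kernel.

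*Keywords.* Kernel function, linear optimization, interior point methods, exact line search, lower bound.

## 1. Introduction

We consider the Linear Optimization (LO) problem

$$(P)\qquad \min\{c^Tx: Ax=b,\ x\ge0\},$$

with $A\in\mathbb R^{m\times n}$, together with its dual

$$(D)\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\}.$$

Interior Point Methods (IPMs) based on kernel functions were developed by Peng, Roos and Terlaky [11] and by Bai, El Ghami and Roos [4]. They multiply the barrier parameter $\mu$ by $1-\theta$, and then take inner iterations until a proximity function $\Psi$ is small. Fathi-Hafshejani and Peyghami [7] proposed the kernel

$$\psi(t)=\frac{t^2-1}{2}-\int_1^t\exp\Big(5p\tan\frac{\pi(1-x)}{2+4x}\Big)dx,\qquad p\ge1. \tag{1}$$

Their Theorem 5.2 bounds the number of inner iterations after an update by

$$O\Big(\big(p+p^{-1}\log^2\Psi_0\big)\sqrt{\Psi_0}\Big), \tag{2}$$

where $\Psi_0$ is the proximity just after the update. The bound also holds for exact line search, which reduces $\Psi$ at least as much as their default step does.

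For large updates, $\Psi_0$ has order $n/(1-\theta)$, so (2) deteriorates quickly as $\theta\to1$. The experiments in [7] point the other way: every iteration count reported for $\theta=0.99$ is smaller than the corresponding count for $\theta=0.95$. This raises the question of whether exact line search reduces (2) to a polynomial in $n$ and $\log\Psi_0$. If it did, a single update with $\theta=1-\varepsilon/n$ would give a polynomial iteration bound.

The lower bounds known to us do not answer this question. Todd and Ye [12] obtained a bound of order $n^{1/3}$ for long-step primal-dual methods. Deza, Nematollahi and Terlaky [6] bent the central path along a Klee–Minty cube [8], using exponentially many redundant constraints. Allamigeon et al. [1, 2] obtained bounds that are exponential in the dimension, on instances of exponential bit size. None of these bounds is superpolynomial in the input size. Closest in spirit is the work of Megiddo and Shub [9], who showed that affine scaling trajectories started near the boundary can pass near all vertices of a Klee–Minty cube.

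We answer the question negatively. With exact line search and $1-\theta=2^{-\Theta(n)}$, the algorithm can take $2^{\Omega(n)}$ iterations on a problem of polynomial bit size, starting on the central path. The same algorithm with $\theta=1/2$ solves this problem in polynomially many iterations.

Our path combines the Klee–Minty cube with the folding idea of Ben-Tal and Nemirovski [5]. Exponentially long parametric paths are classical [10], and a related polygon is used against active-set methods in [3]. The new work lies in keeping the iterates on the path. An exact line search stops where the barrier is very steep, and the resulting repulsion could throw the next iterate back into the interior. We arrange for it to push the iterate along the next edge instead.

Section 2 describes the algorithm and the kernels. Section 3 constructs the path, and Section 4 embeds it in an LO problem. Section 5 estimates the search direction and the step size. Section 6 proves the lower bound, and Section 7 concludes.

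Products of vectors are componentwise, $\mathbf e$ is the all-one vector, and $\|\cdot\|$ is the maximum norm. The construction depends on an integer $d\ge5$. We write $f\lesssim g$ if $f\le2^{Cd}g$ for an absolute constant $C$, and $f\asymp g$ if $0<f\lesssim g\lesssim f$. The symbol $O^*(g)$ denotes a quantity of norm $\lesssim g$. In particular, a sum of $2^d$ terms that are uniformly $O^*(g)$ is $O^*(g)$.

## 2. Preliminaries

**Definition 2.1.** A kernel $\psi(t)=\frac{t^2-1}2-\int_1^tF(x)\,dx$ is *$K$-admissible* if $F$ is positive, nonincreasing and continuously differentiable, $F(1)=1$,

$$\frac1t\le-\frac{F'(t)}{F(t)}\le\frac K{t^2}\qquad(0<t\le1), \tag{3}$$

and one of the following holds:

- **(S)** $F(t)\ge1/(3t^2)$ on $(0,1]$;
- **(L)** $F(t)=1/t$, so that $\psi$ is the logarithmic kernel.

**Lemma 2.2.** *The kernel (1) is $3p$-admissible and of type (S).*

*Proof.* Put $z=3t/(2+4t)$. Then $-F'/F=30\pi p/((2+4t)^2\sin^2\pi z)>0$. For $t\le1$ we have $2z\le\sin\pi z\le\pi z$, so $t^{-2}\le-F'/F\le3pt^{-2}$. Integration gives $F(t)\ge e^{1/t-1}\ge e/(4t^2)$. □

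For a strictly feasible pair $(x,s)$, put $w=xs$, $v=\sqrt{w/\mu}$ and $\Psi=\sum_i\psi(v_i)$. Define

$$Q_i=Q(w_i)=F(v_i)/v_i,\qquad \nu_i=\nu(w_i)=w_iQ(w_i).$$

The function $Q$ is strictly decreasing, with $Q(\mu)=1$. By (3), $\nu$ is nonincreasing on $(0,\mu]$. The search direction of [7] is the unique solution of

$$\Delta x\in\ker A,\qquad \Delta s\in(\ker A)^\perp,\qquad s\Delta x+x\Delta s=-\mu v\psi'(v)=\nu-w. \tag{4}$$

**Algorithm 1.** Primal-dual IPM with exact line search

```
Input: a kernel ψ, τ > 0, 0 < ε < n, 0 < θ < 1
x := e;  s := e;  μ := 1
while nμ > ε do
    μ := (1 − θ)μ
    while Ψ > τ do
        compute (Δx, Δs) from (4)
        choose α > 0 minimizing Ψ at (x + αΔx, s + αΔs) > 0
        x := x + αΔx;  s := s + αΔs
```

Since $\Psi$ decreases initially and tends to infinity at the boundary, the minimizer is a stationary point. Thus, at the new iterate,

$$\sum_i(Q_i-1)\frac{dw_i}{d\alpha}=0. \tag{5}$$

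## 3. A long complementary path

The points of this section have the form $(x,\xi;s,\eta)$ with $x,s\in\mathbb R^J$. We call the scalars $\xi$ and $\eta$ *clocks*.

**Lemma 3.1.** *Let $M=2^d$. There are a set $J$ of $6d$ indices, a subspace $T\subset\mathbb R^J\times\mathbb R$, and points $V_0,\dots,V_M$ with $x,s\ge0$ and $xs=0$, whose differences lie in $T\times T^\perp$. Both $T$ and $V_0$ have rational descriptions of size polynomial in $d$. Calling $[V_{k-1},V_k]$ edge $k$, we have:*

i) *On odd edges only $(s,\eta)$ moves, and on even edges only $(x,\xi)$ moves. The moving clock increases by an amount $\asymp1$. Both clocks start at $0$ and never exceed $2/M$.*

ii) *All nonzero $x_i,s_i$ at the vertices are $\asymp1$. No index has $x_i=s_i=0$ at $V_0$, and exactly one index $j_k$ does at $V_k$, for $k\ge1$. One variable of $j_k$ decreases to zero along edge $k$, at a rate $\beta_k\asymp1$ per unit of the clock. If $k<M$, the other increases along edge $k+1$ at rate $1/\beta_k$.*

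iii) *Let $k\ge1$. If the components of a vector in $T$ or $T^\perp$ are at most $\epsilon$ in absolute value at the variables that vanish at $V_k$, then the vector is $O^*(\epsilon)$.*

iv) *Suppose that a variable is positive at several consecutive vertices, and let $\varrho$ run over the ratios of its successive values. Then each $\varrho<2$, and $\prod\min\{1,2-\varrho\}\gtrsim1$.*

v) *Let $B$ and $N$ be the supports of $x^\circ$ and $s^\circ$, where $V_0=(x^\circ,0;s^\circ,0)$. Then $\sum_Bdx_i/x_i^\circ=0$ on $T$, and $\sum_Nds_i/s_i^\circ=d\eta$ on $T^\perp$.*

*Proof.* **The cube.** For $l=1,\dots,d$, put

$$x_l^\pm=\tfrac12(z_{l-1}+5^l\pm z_l),\qquad s_l^\pm=y_{l-1}\mp(y_l-2^{l-1}), \tag{6}$$

where $z_0=0$ and $z_1,\dots,z_d,y_0,\dots,y_d$ are free. These formulas define affine spaces of dimensions $d$ and $d+1$, and neither contains the origin. By telescoping, their directions satisfy $dx^Tds=-dz_d\,dy_d$.

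Let $y_d$ increase from 0. Set $y_{l-1}=|y_l-2^{l-1}|$ and $z_l=\pm(z_{l-1}+5^l)$, with the sign of $y_l-2^{l-1}$. Then $y_{l-1}$ is the distance from $y_d$ to the nearest odd multiple of $2^{l-1}$. At each integer in $(0,2^d)$, exactly one $y_{l-1}$ therefore vanishes. There we hold $y_d$ fixed and move $z_l$ to its other extreme value.

Keep the first $M$ edges. The vertices are integral, have size $O^*(1)$, and have the zero pattern described in ii).

The increments $dx,ds$ of two adjacent edges are both nonzero only at $j_k$, where their signs are opposite. Hence $dz_d\,dy_d>0$, and $z_d$ increases on even edges.

For iii), the vanishing variables give $|dz_l|\le|dz_{l-1}|+2\epsilon$ and $\big||dy_l|-|dy_{l-1}|\big|\le\epsilon$ for every $l$. At the level where both $s_l^\pm$ vanish, they also give $|dy_l|\le\epsilon$.

For iv), a positive $s_l^\pm$ has ratios $2,\frac32,\frac43,\dots$ while it increases. Apart from the first, the factors $2-\varrho$ have product at least $2^{-d}$. A positive $x_l^\pm$ lies between $\frac345^l$ and $\frac545^l$ at the vertices. While it stays positive, a level $m<l$ switches at most $2^{l-m}$ times, each time with $|\varrho-1|\le\frac{10}35^{m-l}\le\frac23$. Higher levels do not affect it. Thus iv) holds, except for one ratio equal to 2 in a run.

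**A projective transformation.** Let $(x^\circ,s^\circ)$ be the initial vertex, and $z_d^\circ$ the initial value of $z_d$. Put $z=z_d-z_d^\circ$, $y=y_d$, $\phi=x^Ts^\circ$ and $\phi^*=s^Tx^\circ$. Then $x^Ts=\phi+\phi^*-zy$. Along the path, this gives $d\phi=y\,dz\ge0$ and $d\phi^*=z\,dy\ge0$. Define

$$g=1+Mz+\tfrac12M^2\phi,\qquad g^*=1+My+\tfrac12M^2\phi^*,$$

and let $\xi=(z+M\phi)/g$ and $\eta=(y+M\phi^*)/g^*$. Expansion shows that

$$(x/g)^T(s/g^*)+\xi\eta=\phi/g+\phi^*/g^*. \tag{7}$$

Replace $x$ by $x/g$ and $s$ by $s/g^*$. The affine functions $1,z,\phi$ and $1,y,\phi^*$ extend to linear functions on the spans of the two spaces (6), with coefficients $O^*(1)$. The new points lie in the sections $g=1$ and $g^*=1$ of these spans, on which the clocks are linear. By (7), the directions of the two sections, with the clocks appended, are orthogonal. Their dimensions sum to $2d+1$, so they are orthogonal complements.

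For adjacent edges we now have $d\xi\,d\eta=-dx_{j_k}ds_{j_k}\asymp1$. Also $0\le\xi,\eta\le2/M$, and $d\eta>0$ on edge 1. This proves i) and ii).

A new primal direction has the form $dx+tx$, where $dx$ is an old direction and $x$ is the old vertex under consideration. It agrees with $dx$ at the vanishing variables, and $t=-g(dx)/g(x)$. The dual case is the same, so iii) persists.

On every edge, the denominator of the moving side increases by a relative amount $\gtrsim1$. So no ratio increases, and each exceptional ratio now satisfies $2-\varrho\gtrsim1$. This proves iv).

**Balancing.** We may append a dual variable equal to an affine function $f(s,\eta)$. Orthogonal complementarity is preserved if its primal partner gets the direction $(1,-\nabla f)$ and is kept at zero on the path. Primal variables can be appended in the same way. Let $B_0,N_0$ be the present supports of $x^\circ,s^\circ$, each of size $d$. Append $2d$ dual variables and $2d$ primal variables, equal respectively to

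$$\frac32-\frac1{2d}\Big(\sum_{N_0}\frac{s_i}{s_i^\circ}-\eta\Big)\qquad\text{and}\qquad\frac32-\frac1{2d}\sum_{B_0}\frac{x_i}{x_i^\circ}.$$

Since $B_0$ and $N_0$ are disjoint, the two operations do not interfere. They give v) and preserve i)–iii). Each new variable starts at 1. Once its side has moved, the denominator exceeds $M$, and the variable stays within $1/M$ of $3/2$. Hence it also satisfies iv). □

On each edge, exactly one of $x_i,s_i$ is not identically zero. We call it the *large* variable $u_i$, and we call the other the *small* variable $\sigma_i$. The two roles of $j_k$ are exchanged at $V_k$. Let $E_k$ be the direction of the moving side on edge $k$, scaled so that its clock component is 1.

## 4. The problem and its first iteration

Put

$$\kappa=2^{-C_0d},\qquad X=\kappa^{-3},\qquad Y=\kappa^{-2},\qquad 0<1-\theta\le\kappa^{30}. \tag{8}$$

The constants hidden in our notation will not depend on $C_0$. We choose the absolute integer $C_0$ so large that $2^{Cd}\kappa^{1/8}\le1/2$ for each of the finitely many constants $C$ that occur.

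Add four indices $0,h,a,a'$ to $J$, so that $n=6d+4$, and let $I=J\cup\{0,h\}$. Index 0 will carry almost all of the duality gap, and $h$ will gradually slow the dual clock. The indices $a,a'$ provide an artificial column and row, as in big-$M$ constructions.

For $i\in J$, let $\bar u_i$ be the large variable at $V_0$. For the new indices, the large variables and their values are $\bar s_0=Y$ and $\bar s_h=\bar s_a=\bar x_{a'}=1$. Set $\chi_0=\frac12$, $\chi_h=\kappa^5$ and $\chi_a=\chi_{a'}=0$. The remaining $\chi_i$ depend on the type of the kernel:

| | $i\in B$ | $i\in N$ |
|---|---|---|
| (S) | $\kappa^7$ | $(1-\theta)\kappa^{-3}$ |
| (L) | $0$ | $\kappa^7$ |

Let

$$\gamma=\frac{\sum_i\chi_i(1-\chi_i)}{\sum_i(1-\chi_i)}\in\Big[\frac1{4n},\frac1n\Big],\qquad \chi_i'=1+\gamma-\chi_i,\qquad \mu_0=\frac{4XY}{1+2\gamma}.$$

Define the pairs $\bar P=(\bar x,\bar s)$ and $\hat P=(\hat x,\hat s)$ by

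$$\bar P:\ (u_i,\sigma_i)=\Big(\bar u_i,\frac{\mu_0\chi_i\chi_i'}{\bar u_i}\Big),\qquad \hat P:\ (u_i,\sigma_i)=\Big(\frac{\bar u_i}{\chi_i'},\frac{\mu_0\chi_i'}{\bar u_i}\Big).$$

Then $\hat x\hat s=\mu_0\mathbf e$ and $\bar x_0=X$. Write $(f,f^*)=\hat P-\bar P$. The choice of $\gamma$ gives $f^Tf^*=\mu_0\sum_i(1-\chi_i)(\chi_i-\gamma)=0$.

The clocks of a pair $(x,s)$ are $\xi=\bar x_0+\bar x_h-x_0-x_h$ and $\eta=\bar s_0-s_0$. Consider the subspaces

$$\begin{aligned}
U&=\{dx:(dx_J,d\xi)\in T,\ dx_a=0,\ dx\perp f^*\}+\mathbb Rf,\\
U^*&=\{ds:(ds_J,d\eta)\in T^\perp,\ ds_h=-d\eta,\ ds_{a'}=0,\ ds\perp f\}+\mathbb Rf^*.
\end{aligned}$$

They are orthogonal, because $dx_I^Tds_I=dx_J^Tds_J+d\xi\,d\eta=0$ on the sets in braces. Since $f_a,f^*_{a'}\ne0$, their dimensions are $\dim T+2$ and $\dim T^\perp+1$, which sum to $n$. Thus $U^*=U^\perp$.

Our LO problem has a full row rank matrix $A$ with $\ker A=U$, together with $b=A\hat x$ and $c=\hat s$. We start at its $\mu_0$-center $\hat P$. After the update,

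$$\mu=(1-\theta)\mu_0\le\kappa^{24}.$$

Algorithm 1 commutes with the scaling $(x,s,\mu)\mapsto(x/\hat x,s/\hat s,\mu/\mu_0)$, which turns this start into $x=s=\mathbf e$, $\mu=1$. We work with the unscaled problem and a $2^d$-admissible kernel.

**Lemma 4.1.** *Let $dx\in U$ and $ds\in U^\perp$, and put $\epsilon=|dx_a|+|ds_{a'}|$. Then:*

i) *$(dx_J,d\xi;ds_J,d\eta)$ is within $O^*(\epsilon)$ of $T\times T^\perp$, and $ds_h=-d\eta+O^*(\epsilon)$.*

ii) *$ds_a=O^*(\kappa^2\|ds\|+\epsilon)$ and $dx_{a'}=O^*(\kappa^2\|dx\|+\epsilon)$.*

*Proof.* Up to $O^*(\kappa^2)$, the vector $f/((1+\gamma)\mu_0)$ equals $1/\bar u_i$ on $N\cup\{h,a\}$ and zero elsewhere. The same holds for $f^*$, with the set $B\cup\{a'\}$. So the multiples of $f$ and $f^*$ that occur in $dx$ and $ds$ are $O^*(\epsilon)$, which gives i). Part ii) follows from $f^Tds=0$, $dx^Tf^*=0$, part i) and Lemma 3.1 v). □

**Lemma 4.2.** *The first inner iteration ends at a point $P_0=\bar P+O^*(\mu)$. At this point $1\le Q_a=Q_{a'}\le n$, and $w_i=w_a+(1-t)^2\bar w_i$ for all $i$, with $0<t\le1-\theta$.*

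*Proof.* At $\hat P$, the right-hand side of (4) is a negative multiple of $\mathbf e$. Since $\chi_i+\chi_i'-2=\gamma-1$ for all $i$, the direction points to the boundary point $\bar P$. At $\bar P+t(f,f^*)$, we have

$$w_a=w_{a'}=\mu_0t(1+\gamma-\gamma t),\qquad w_i=w_a+(1-t)^2\bar w_i.$$

All derivatives $dw_i/dt$ are positive on $(0,1)$, and that of $w_a$ is the largest. So (5) says that a weighted mean of the $Q_i$ equals 1. The largest of them is $Q_a$, and its weight is at least $1/n$. Hence $1\le Q_a\le n$ and $\mu_0t\le w_a\le\mu$. □

## 5. Estimates for the search direction and the step size

Let $P_1,P_2,\dots$ be the subsequent inner iterates, ignoring the threshold test for now. *Step $k$* leads from $P_{k-1}$ to $P_k$. In this step and at its endpoint, "large" and "small" refer to edge $k$.

Put $Z_k=Y$ for odd $k$ and $Z_k=X$ for even $k$. We parametrize step $k$ by $t=\alpha Z_k$, and a dot denotes $d/dt$. Let $\lambda_k$ be the value of $x_h/s_h$ at $P_k$. The nominal clock speeds are

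$$r_k=\frac1{1+\kappa\lambda_{k-1}}\quad(k\text{ odd}),\qquad r_k=\begin{cases}1/r_{k-1}&\text{in case (S)}\\1&\text{in case (L)}\end{cases}\quad(k\text{ even}).$$

At $P_k$, with $k\ge1$ and $j=j_k$, define $q_k$ and $\zeta_k$ by

$$q_k=\frac{\sigma_j}{u_j},\qquad \frac{\sigma_j(Q_j-1)}{Z_{k+1}}=\frac{1+\zeta_k}{\beta_kr_k}. \tag{9}$$

Put $\delta=\kappa^{3/4}$, and define $\omega<\mu$ by $Q(\omega)=\kappa^{-4}$. Call an index *calm* if $\nu_i\le w_i+\kappa^{20}$. This holds whenever $w_i\ge\omega$, and it always holds in case (L).

We call $P_k$ *regular* if it satisfies the following four conditions. They contain no hidden constants, so such constants cannot accumulate in the induction.

- **(R1)** Each variable $x_i$ or $s_i$, $i\in J$, that vanishes at $V_k$ is at most $\delta$.
- **(R2)** Let $i\in J\setminus\{j_k\}$, or any $i\in J$ if $k=0$. In case (S), $w_i\ge\omega\kappa^{-11/4}$. In case (L), $w_i\le\kappa^3$ whenever $x_i$ is large.
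- **(R3)** We have $2\le w_h\le5$. The four variables of $a,a'$ are within a factor $1\pm\kappa$ of their values at $P_0$. For even $k\ge2$, $\lambda_k-\lambda_{k-2}$ is at least the clock increment of edge $k-1$.
- **(R4)** If $k\ge1$, then $|\zeta_k|\le k\kappa^{5/4}$, and $q_k$ satisfies the following bounds.

| | $k$ odd | $k$ even |
|---|---|---|
| (S) | $q_k\le\kappa$ | $\kappa^{-1}\le q_k\le\kappa^2/\omega$ |
| (L) | $q_k\ge\kappa^{1/2}/\mu$ | $q_k\ge\kappa^{1/8}$ |

By Lemma 4.2, $P_0$ is regular. At any regular point, $x_a,s_{a'}\lesssim\mu$. Applying Lemma 4.1 to $P_k-\bar P$, and then (R1) and Lemma 3.1 iii), gives

$$(x_J,\xi;s_J,\eta)=V_k+O^*(\delta).$$

For $k=0$ this is immediate. It follows that $x_0=X+O^*(1)$, $s_0=Y+O^*(1)$, $|s_h-1|\le3/M$ and $1\le\lambda_k\le7$. Also $Q_0\le\kappa^2$ and $Q_h\le1$.

At $P_0$ we have $v_a\ge n^{-1/2}$. Therefore (3) gives $Q_a,Q_{a'}\lesssim1$ as long as the variables of $a,a'$ stay within a factor $1\pm2\kappa$ of their values at $P_0$.

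In the next two lemmas, we assume that $1\le k\le M$ and that $P_0,\dots,P_{k-1}$ are regular. We write $j'=j_{k-1}$, and statements about $j'$ are void for $k=1$. Put $\zeta'=\zeta_{k-1}$ for even $k$ in case (S), and $\zeta'=0$ otherwise.

**Lemma 5.1.** *In step $k$, the following hold.*

i) *All rates are $O^*(1)$, and the variables of $a,a'$ have relative rates $O^*(\kappa^2)$. Moreover, $\dot s_h=-\dot\eta+O^*(\mu)$ and $\dot x_h=\lambda_{k-1}\dot\eta+O^*(\kappa^2)$.*

ii) *Of the vectors $(\dot x_J,\dot\xi)$ and $(\dot s_J,\dot\eta)$, the one that moves on edge $k$ equals $r_k(1+\zeta')E_k+O^*(\delta^2)$. The other is $O^*(\delta)$.*

iii) *For even $k$ in case (S), $\dot\sigma_{j'}\gtrsim\kappa^2$. Otherwise, $\dot\sigma_{j'}\asymp\kappa/q_{k-1}$.*

iv) *In case (S), $\dot x_J^T\dot s_J\lesssim\kappa^2$.*

*Proof.* Put $R=1+\|\dot x\|+\|\dot s\|$, $R_x=\|(\dot x_J,\dot\xi)\|$ and $R_s=\|(\dot s_J,\dot\eta)\|$. We go through the equations (4) index by index.

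For $a$ and $a'$, they give $\dot x_a,\dot s_{a'}=O^*(\mu R)$. Lemma 4.1 then gives $\dot s_a,\dot x_{a'}=O^*(\kappa^2R)$. Together with the equation for $h$, this proves the claims about $a,a',h$ in i), with an extra factor $R$ in the errors.

Every $i\in J\setminus\{j'\}$ is calm, so

$$u_i\dot\sigma_i+\sigma_i\dot u_i=O^*(\kappa^2\delta). \tag{10}$$

Let $E^x$ and $E^s$ be the primal and dual edge directions at $V_{k-1}$. Subtract the multiples of them that cancel the components at $j'$, and apply Lemma 3.1 iii). This yields

$$(\dot x_J,\dot\xi)=\dot\xi E^x+O^*(\delta R_s+\kappa^2R),\qquad(\dot s_J,\dot\eta)=\dot\eta E^s+O^*(\delta R_x+\kappa^2R). \tag{11}$$

For $k=1$, the same argument at $V_1$ gives (11) with $E^x=0$ and $E^s=E_1$. Collecting these estimates, we obtain $R\lesssim1+|\dot\xi|+|\dot\eta|$.

The equation for index 0 becomes

$$\dot\xi+\Lambda\dot\eta=\frac X{Z_k}\big(1+O^*(\kappa^2R)\big), \tag{12}$$

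where $\Lambda=x_0/s_0+\lambda_{k-1}=\kappa^{-1}(1+\kappa\lambda_{k-1}+O^*(\kappa^2))$.

The two variables of $j'$ have just exchanged roles. By (9), its equation is

$$\dot u_{j'}+q\dot\sigma_{j'}=\frac{1+\zeta_{k-1}}{\beta r_{k-1}},\qquad q=q_{k-1},\quad\beta=\beta_{k-1}. \tag{13}$$

Recall that the component of $E_k$ at $u_{j'}$ is $1/\beta$. There are three cases.

*Odd $k$.* By (12), $\dot\eta=r_k+O^*(\kappa R_x+\kappa^2R)$. For $k=1$, (11) gives $R_x\lesssim\delta R$. For $k\ge3$, it gives $R_x\lesssim|\dot\sigma_{j'}|+\delta R$, while (11) and (13) give

$$\beta q\dot\sigma_{j'}=\frac1{r_{k-1}}-r_k+O^*(\kappa^{5/4}+\delta R_x+\kappa^2R).$$

The difference on the right is $r_{k-2}-r_k$ in case (S) and $1-r_k$ in case (L). By (R3), it is $\asymp\kappa$ in both cases. Since $q\ge\kappa^{1/8}$, we again obtain $R_x\lesssim\delta R$. Hence $R\lesssim1$ and ii) holds. The displayed error is then $O^*(\kappa^{5/4})$, which proves iii).

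*Even $k$, case (S).* By (12), $|\dot\eta|\lesssim\kappa R$, so $R_s\lesssim\delta R$. As $q\le\kappa$, equations (11) and (13) give $\dot\xi=r_k(1+\zeta')+O^*(\delta^2R)$. Hence $R\lesssim1$ and ii) holds. Now $\dot\xi-1\asymp\kappa$, so (12) gives $-\dot\eta\asymp\kappa^2$. By orthogonality,

$$\dot x_J^T\dot s_J=-\dot\xi\dot\eta+O^*(\mu)\asymp\kappa^2.$$

Multiplying (10) by $\dot u_i/u_i$ gives the upper bound $\dot x_i\dot s_i\lesssim\kappa^2\delta$ for $i\ne j'$. Therefore $\dot u_{j'}\dot\sigma_{j'}\gtrsim\kappa^2$, which proves iii).

*Even $k$, case (L).* Here $q\ge\kappa^{-3}$, so (13) gives $\dot\sigma_{j'}=O^*(\kappa^3R)$. By (R2) and (4), the other small dual variables have rates $O^*(\kappa^3R)$ as well. Lemma 3.1 iii) gives $R_s\lesssim\kappa^3R$, and (12) then gives $\dot\xi=1+O^*(\kappa^2R)$. Hence $R\lesssim1$ and ii) holds. Finally, (13) gives $\beta q\dot\sigma_{j'}=\kappa\lambda_{k-2}+O^*(\kappa^{5/4})$, which proves iii).

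In every case $R\lesssim1$, so i) follows. Part iv) has been shown for even $k$. For odd $k$, it follows from the same consequence of (10) and from $\dot\sigma_{j'}\lesssim\kappa/q\le\kappa^2$. □

**Lemma 5.2.** *Step $k$ has length $t\asymp1$ and ends at a point with $(x_J,\xi;s_J,\eta)=V_k+O^*(\delta)$. At this point, for $j=j_k$,*

$$u_j\le\kappa^2,\qquad \sigma_jQ_j\asymp Z_{k+1},\qquad \zeta_k=-\zeta'+O^*(\delta^2).$$

*Proof.* By Lemma 5.1 ii), $u_j$ reaches zero at some $t^*\asymp1$, and the point is then $V_k+O^*(\delta)$. For $i\in J\setminus\{j'\}$, equation (4) gives

$$\sigma_i(t)=\sigma_i(0)\Big(2-\frac{u_i(t)}{u_i(0)}-\frac t{Z_k}\Big)+\frac{t\,\nu_i(0)}{Z_ku_i(0)}. \tag{14}$$

By Lemma 3.1 iv), the expression in parentheses is $\gtrsim1$ on $[0,t^*]$. Hence $\sigma_i(t)\gtrsim\sigma_i(0)$, and the indices in $J\setminus\{j,j'\}$ remain calm. Both variables of $j'$ increase. By Lemma 5.1 i), the variables of $0,h,a,a'$ stay positive and the bounds on their $Q_i$ persist. So the feasible interval is $[0,t^*)$.

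Let $t$ satisfy (5), written as $\sum_i(Q_i-1)\dot w_i=0$. Since $XY/Z_k=Z_{k+1}$, the term of index 0 equals $Z_{k+1}(1+O^*(\kappa^2))$. The terms of $h,a,a'$ are $O^*(1)$. For $i\in J$, we have $\dot w_i=O^*(1)$ and

$$Q_i\dot w_i=\nu_i\Big(\frac{\dot u_i}{u_i}+\frac{\dot\sigma_i}{\sigma_i}\Big),\qquad-\frac{\dot\sigma_i}{\sigma_i}\lesssim1,\qquad\frac{\dot\sigma_i}{\sigma_i}\le\frac1t .$$

Also $\dot w_{j'}>0$. Thus only the term of $j$ can cancel the term of 0, and $\nu_j/u_j\gtrsim Z_{k+1}$.

If $j$ is calm at $t$, this gives $u_j\lesssim\kappa^{22}$. Otherwise we are in case (S) and $w_j<\omega$. Since $\sigma_j\gtrsim\omega\kappa^{-11/4}$ by (R2), we then have $u_j\lesssim\kappa^{11/4}$. In both cases $u_j\le\kappa^2$ and $t=t^*+O^*(\kappa^2)$.

Now $j'$ is calm as well. Indeed, in case (S), Lemma 5.1 iii) and (R4) give $w_{j'}\gtrsim\dot\sigma_{j'}\gtrsim\omega/\kappa$. So all terms of (5) other than those of $0$ and $j$ are $O^*(1)$, and

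$$(Q_j-1)\,\sigma_j\big(|\dot u_j|+O^*(\kappa^2)\big)=Z_{k+1}\big(1+O^*(\kappa^2)\big).$$

It remains to substitute $|\dot u_j|=\beta_kr_k(1+\zeta')+O^*(\delta^2)$. □

## 6. Iteration complexity

**Lemma 6.1.** *All of $P_0,\dots,P_M$ are regular.*

*Proof.* Suppose that $P_0,\dots,P_{k-1}$ are regular. Then Lemmas 5.1 and 5.2 apply to steps $1,\dots,k$, and all statements below refer to these steps. The bound on $\zeta_k$ follows from Lemma 5.2.

For (R3), the total relative change in the variables of $a,a'$ is $O^*(\kappa^2)$. Suppose that a step changes $\eta$ by $D$. Up to $O^*(\kappa^2)$, it lowers $w_h$ by $\lambda D^2$ and multiplies $\lambda$ by $(s_h+D)/(s_h-D)$. Up to $O^*(\delta)$, $D$ is the clock increment of the edge in an odd step and zero in an even step. Initially $3\le w_h\le4$, and $\sum|D|\le3/M$. This proves (R3).

A *phase* of $i\in J$ is a maximal sequence of edges on which the same variable is large. It is *primal* if this variable is $x_i$, and *dual* otherwise. Its *starting value* is $\sigma_i$ at $P_0$ if the phase begins with edge 1. If it begins with edge $m\ge2$, its starting value is $\sigma_i$ at $P_m$. This is $\asymp\sigma_i(0)+\dot\sigma_i$, evaluated in step $m$.

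By (14) and Lemma 3.1 iv), $\sigma_i$ remains $\gtrsim$ its starting value until the end of the phase. Multiplying (14) by $u_i(t)$ and using $\varrho(2-\varrho)\le1$ shows that each later step raises $w_i$ by at most $O^*(\kappa^2\nu_i)$. In the last step of the phase, (14) gives $\sigma_i(t)\lesssim\sigma_i(0)+\kappa^2\nu_i(0)$.

*Case (S).* By (R2) and the monotonicity of $\nu$, we have $\kappa^2\nu_i\le\delta w_i$ at the beginning of these steps. Hence $\sigma_i$ remains $\asymp$ its starting value.

Step $m$ changes $x_J^Ts_J$ by $t\sum_J\dot w_i(0)+t^2\dot x_J^T\dot s_J$. Calm indices have $\dot w_i(0)\le\kappa^{20}$. For $i=j_{m-1}$, (9) and Lemma 5.2 give $\dot w_i(0)\lesssim\kappa^2$. Summing over the steps and using Lemma 5.1 iv), we get $x_J^Ts_J\lesssim\kappa^2$ throughout. By Lemmas 4.2 and 5.1 iii), it follows that $\sigma_i\asymp\kappa^2$ in every primal phase.

For even $m$, the index $j=j_m$ ends a primal phase. Lemma 5.2 gives $Q_j\asymp\kappa^{-4}=Q(\omega)$. The monotonicity of $\nu$ then gives $w_j\asymp\omega$, so

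$$u_j\asymp\omega\kappa^{-2},\qquad q_m\asymp\kappa^4/\omega.$$

By Lemma 5.1 iii), the dual phase that follows has starting value $\asymp\omega\kappa^{-3}$. The initial dual phases have starting value $\asymp\mu\kappa^{-3}$. Hence $\omega\kappa^{-3}\lesssim\sigma_i\lesssim\mu\kappa^{-3}$ in every dual phase.

For odd $m$ and $j=j_m$, condition (S) and Lemma 5.2 give $(\mu/w_j)^{3/2}\lesssim Q_j\asymp\kappa^{-3}/\sigma_j$. Therefore

$$q_m=\sigma_j^2/w_j\lesssim\sigma_j^{4/3}\kappa^{-2}/\mu\lesssim\mu^{1/3}\kappa^{-6}\le\kappa^2.$$

*Case (L).* Here $\nu_i=\mu$, so $\sigma_i$ remains $\lesssim$ its starting value plus $\mu\kappa^2$. Lemma 5.2 gives $u_{j_m}\asymp\mu/Z_{m+1}$ at $P_m$. By (R4) and Lemma 5.1 iii), a primal phase that begins after edge 1 has starting value $\lesssim\mu\kappa^{1/2}$. Including the initial phases, we get $\sigma_i\lesssim\mu$ in every primal phase.

For even $m$, the index $j=j_m$ is in the same primal phase on edges $m-1$ and $m$. The last term of (14) in the odd step $m-1$ shows that $\sigma_j\gtrsim\mu\kappa^2$ at $P_m$. Hence $1\lesssim q_m\lesssim\kappa^{-2}$.

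By Lemmas 4.2 and 5.1 iii), we now have $\kappa^3\lesssim\sigma_i\lesssim\kappa$ in every dual phase. For odd $m$, this gives $q_m\gtrsim1/\mu$.

In both cases, these estimates and $u_{j_k}\le\kappa^2$ imply (R1), (R2) and the bounds on $q_k$, by the choice of $C_0$. □

**Theorem 6.2.** *There is an absolute integer $C$ with the following property. Let $d\ge5$ and $0<1-\theta\le2^{-Cd}$. For each of the types (S) and (L), there is an LO problem with $n=6d+4$, for which $x=s=\mathbf e$ is feasible, such that:*

i) *For every $2^d$-admissible kernel of that type and every $\tau\le1/(10(1-\theta))$, Algorithm 1 takes more than $2^d$ inner iterations after its first update.*

ii) *The duality gap is at least $1/4$ after each of the first $2^d$ inner iterations.*

iii) *If $\theta$ is rational, the data are rational, and their bit size is polynomial in $d$ and the bit size of $\theta$.*

*Proof.* Take $C=30C_0$ and the scaled problem of Section 4. Its data arise from $T$, $V_0$, $\kappa$ and $\theta$ by explicit rational formulas and linear algebra, which gives iii).

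By Lemma 6.1, at each of $P_0,\dots,P_M$ we have

$$\frac{w_0}{\mu_0}=\frac{1+2\gamma}4\big(1+O^*(\kappa^2)\big)\ge\frac14.$$

This proves ii), and it gives $v_0^2\ge1/(4(1-\theta))$. Since $F\le1$ on $[1,\infty)$, we have $\Psi\ge\frac12(v_0-1)^2>\tau$. So the inner loop stops at none of these points. □

**Corollary 6.3.** *There is an absolute constant $c_0>0$ with the following property. Fix $\tau>0$, and use either the kernel (1) with any fixed $p\ge1$ or the logarithmic kernel. For arbitrarily large $\Psi_0$, there are an update parameter $\theta$ and an LO problem with $n=O(\log\Psi_0)$, of bit size polynomial in $n$, on which the first update of Algorithm 1 produces proximity $\Psi_0$ and costs at least $\Psi_0^{c_0}$ inner iterations.*

*Proof.* Apply Lemma 2.2 and Theorem 6.2 with $1-\theta=2^{-Cd}$ and $d$ large. Then $\Psi_0=n\psi(2^{Cd/2})$ lies between $2^{Cd}$ and $2^{(C+2)d}$. We may take $c_0=1/(C+2)$. □

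Theorem 6.2 also covers the choice $p=\Theta(\log n)$ recommended in [7]. Taking $\varepsilon=n2^{-Cd}$ shows that the version with a single update, $\theta=1-\varepsilon/n$, has no iteration bound polynomial in $n$, $\log(1/\varepsilon)$ and the bit size of the problem.

## 7. Conclusion

Under exact line search, a positive power of $\Psi_0$ is unavoidable in any improvement of (2), even if a factor polynomial in the dimension and the bit size is allowed. This holds for the trigonometric kernel of [7], for every fixed admissible kernel of type (S), and for the classical Newton direction.

The result concerns a common primal and dual step size and an update parameter tending to 1. It gives no lower bound for constant $\theta$. Our exponent $c_0$ is small and has not been optimized, and we do not know whether it can be raised to the exponent $1/2$ in (2).
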